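# Worst-Case Convergence Radii of Distance Distribution Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Dokmanić reconstruct $N$ points from unlabeled distances by running projected gradient descent on a relaxed indicator vector, and prove convergence in a neighbourhood of every solution. We determine how large that neighbourhood can be in the worst case, for noiseless data and exact Euclidean distances on the grid $\{1,\dots,K\}^D$. For the squared Euclidean loss in the plane, the radius is $\Theta(1/\sqrt{\log K})$. We raise the guarantee to this value from $K^{-\Theta(1/\log\log K)}$, and construct point sets with a spurious local minimum at the matching distance. For fixed $D\ge3$ and small step sizes, the radius is $K^{1-D/2+o(1)}$, and it is $\Theta(K^{1-D/2})$ when $D\ge5$. For the Hellinger and cross entropy losses on the line, we construct, for infinitely many $N$, spurious local minima within $O(\log N/\sqrt N)$ of a solution. This is optimal up to the logarithm.

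**Index terms:** unassigned distance geometry problem, turnpike problem, spurious local minima, basin of attraction, distance energy.

## 1 Introduction

The unassigned distance geometry problem asks for a point set, given the multiset of its pairwise distances. Distance distribution matching [1] encodes the set by an indicator vector $x^*$ on a grid, relaxes the entries to $[0,1]$, and minimizes the mismatch between two distance histograms. In the noiseless case, [1] guarantees convergence to $x^*$ within the following Euclidean radii.

- For the squared Euclidean loss, the radius has order $\sqrt{\lambda/\sigma_{\max}}$. Here $\lambda\ge1/4$ depends on $x^*$, and $\sigma_{\max}$ is the largest spectral radius of a graph that joins the cells at one fixed distance.
- For the Hellinger and cross entropy losses, the radius is smaller by a further factor of order $\sqrt N$.

Except for the squared loss on the line, the resulting uniform guarantees tend to zero as the problem grows. One might blame the proofs. The relaxation is exact, and the count of zero distances penalizes every small feasible move away from a binary vector. We show that obstructions to convergence nevertheless come arbitrarily close to a solution, and we find the rate at which they do.

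### 1.1 Prior work

The closest results are Theorems 3.2–3.4 of [1]. The later version [2] concentrates on the line and the loop, and gives a local guarantee of the same kind for the squared loss. We know of no better worst-case guarantee, and of no earlier example in which the radius tends to zero.

Choi, Lanterman and Raich [3] found local minima of the I-divergence between autocorrelations by numerical tests. Zhang [4] showed that nonnegativity constraints can create spurious minima in low-rank recovery. For labeled distances, landscape results are given in [5, 6]. These works treat other feasible sets or objectives. Our examples for the squared loss are related to twin-image stagnation in phase retrieval [7, 8], where an iterate follows the object at some frequencies and its mirror image at others.

Our planar guarantee rests on the incidence theorems of Guth and Katz [9], the Elekes–Sharir reduction [10], and Mathialagan's bipartite form of that reduction [11]. We need an energy bound for arbitrary weights that loses only one logarithm, and we derive it from these tools. Weighted distance estimates over prime fields appear in [12].

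### 1.2 Proposed approach

The table summarizes the worst-case radii. All entries concern noiseless data and fixed $D$.

| Loss | $D$ | Order of the guarantee in [1], with $\lambda=1/4$ | This paper |
|---|---|---|---|
| Squared | 2 | $K^{-\Theta(1/\log\log K)}$ | $\Theta(1/\sqrt{\log K})$ |
| Squared | 3, 4 | $K^{1-D/2-o(1)}$ | $O(K^{1-D/2})$, for small steps |
| Squared | $\ge5$ | $K^{1-D/2}$ | $\Theta(K^{1-D/2})$, for small steps |
| Hellinger, cross entropy | 1 | $N^{-1/2}$ | $O(N^{-1/2}\log N)$, for infinitely many $N$ |

Every example contains exactly one point from each of many mirror pairs. For the squared loss, we make these choices look random while giving them a slight overall bias. A tiny fractional perturbation reverses the bias and barely changes the histogram. However, the histogram detects the square of the bias, so reversing it continuously requires crossing a barrier. For the other two losses, we use their unequal weighting of frequent and rare distances to encode a quadratic equation with two nearby roots.

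## 2 Distance distribution matching

Let $\Omega\subset\mathbb R^D$ be a set of $M$ cells, usually $[K]^D=\{1,\dots,K\}^D$. Let $\mathcal R$ be the set of exact Euclidean distances in $\Omega$, including $0$. For $y\in\mathcal R$, let $A_y$ be the 0–1 matrix that marks the ordered pairs at distance $y$. Write
$$B(f,g)=(f^TA_yg)_{y\in\mathcal R},\qquad G(f)=B(f,f).$$
Vectors are extended by zero where necessary, and $\mathbf 1_P$ denotes the indicator of a set or point $P$.

The solution $x^*\in\{0,1\}^\Omega$ has $N$ ones, where $1\le N<M$. The data are $F=G(x^*)$, and the feasible set is
$$\mathcal S=\{x\in[0,1]^\Omega:\|x\|_1=N\}.$$
For $x\in\mathcal S$ we always write $h=x-x^*$ and $r=r(x)=G(x)-F$. With $G_y=G_y(x)$, the three losses are
$$J_E=\tfrac14\|r\|_2^2,\qquad J_H=\sum_y\big(\sqrt{G_y}-\sqrt{F_y}\big)^2,\qquad J_C=\sum_y\Big(G_y-F_y+F_y\log\frac{F_y}{G_y}\Big).$$
Since $\sum_yG_y=N^2$ on $\mathcal S$, these are the losses of [1] up to positive scaling and additive constants. A local minimizer on $\mathcal S$ is *spurious* if its loss is positive.

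Let $\sigma$ be the largest number of cells at a common distance from one cell. Then
$$\|B(f,g)\|_1\le\|f\|_1\|g\|_1,\qquad \|B(f,g)\|_\infty\le\sigma\min\{\|f\|_2\|g\|_2,\ \|f\|_1\|g\|_\infty\}.\tag{2.1}$$
On $[K]^D$ we have $\sigma\le2$ for $D=1$, $\sigma\le K^{D-2+o(1)}$ for $D\ge2$, and $\sigma=O(K^{D-2})$ for $D\ge5$ [13]. In the plane, $\sigma_{\max}=\max_y\|A_y\|=K^{\Theta(1/\log\log K)}$, by Erdős's lattice example [14] and the divisor bound.

The zero distance gives $-r_0=\sum_px_p(1-x_p)=\sum_p|h_p|(1-|h_p|)$. Hence
$$\|h\|_1\le2|r_0|\qquad\text{whenever }\|h\|_\infty\le\tfrac12.\tag{2.2}$$
In this region, all three losses are therefore positive except at $x^*$.

### 2.1 The convergence radius

Projected gradient descent is the iteration
$$x_{t+1}=\mathcal P_{\mathcal S}\big(x_t-\eta\nabla J(x_t)\big).\tag{2.3}$$
Put $\eta_0=1/(3MN^2)$. Define $\rho(x^*)$ as the supremum of the radii within which (2.3), with $J=J_E$, converges to $x^*$ from every feasible start and for every constant step $0<\eta\le\eta_0$. Let $\rho_D(K)$ be the minimum of $\rho(x^*)$ over all point sets in $[K]^D$.

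As in [1], set
$$\lambda=\min_{x\in\mathcal S,\ x\ne x^*}\frac{\|B(x^*,h)\|_2^2}{\|h\|_1^2}.$$
Because $B_0(x^*,h)=-\|h\|_1/2$, we have $\lambda\ge1/4$. The next lemma isolates the mechanism of [1, Theorem 3.2].

**Lemma 2.1** *For $J=J_E$ and $0<\eta\le\eta_0$, the iteration (2.3) never increases the loss. Suppose also that*
$$\|G(h)\|_2^2\le\Gamma\|h\|_1^2\|h\|_2^2\qquad\text{for all }h\in\mathcal S-x^*.$$
*If $\|x_t-x^*\|_2\le\frac12\sqrt{\lambda/\Gamma}$, then $\|x_{t+1}-x^*\|_2^2\le(1-\eta/6)\|x_t-x^*\|_2^2$.*

**Proof** See Appendix A.1.

By (2.1), one may always take $\Gamma=\sigma$. Thus $\rho_1(K)\ge1/\sqrt{32}$. The sets $\{1,2,4\}$ and $\{1,3,4\}$ have the same distances, so $\rho_1(K)=\Theta(1)$.

### 2.2 Mirror configurations

Fix a reflection $p\mapsto\bar p$, called the mirror. Let $U$, $\bar U$ and $Z=\bar Z$ be disjoint subsets of $\Omega$. We call $Z$ the *frame*. For $v\in\mathbb R^U$ define
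$$\tilde v=\tfrac12\sum_{u\in U}v_u(\mathbf 1_u-\mathbf 1_{\bar u}),\qquad x[v]=\mathbf 1_Z+\tfrac12\mathbf 1_{U\cup\bar U}+\tilde v.$$
A sign vector $\xi$ gives a point set $x^*=x[\xi]$ with $N=|Z|+|U|$. Every $x[v]$ with $v\in[-1,1]^U$ is feasible.

If $f$ is even and $g$ is odd under some isometry, then $B(f,g)=0$. Writing $\tilde B(f,g)=B(\tilde f,\tilde g)$ and $\tilde G(f)=G(\tilde f)$, we obtain
$$r(x[v])=\tilde G(v)-\tilde G(\xi).\tag{2.4}$$
The frame does not appear in this formula. The following lemma reverses a small bias in $\xi$ at low cost.

**Lemma 2.2** *There are absolute constants $C_1,C_2\ge1$ with the following properties. Let $P\subset U$ have $n$ points. Let $\tau$ be an isometry that commutes with the mirror and acts on $P$ as an involution without fixed points.*

*(a) A uniformly random $\tau$-odd vector $\omega\in\{\pm1\}^P$ satisfies $\|\tilde G(\omega)\|_2\le C_1n$ with probability at least $3/4$.*

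*(b) Let $0<\delta\le\gamma\le1/\sigma$, and let $\phi\in\{\pm1\}^P$ be $\tau$-even. Let $a\in\mathbb R^P$ be $\tau$-odd, with $1-\gamma\le|a_p|\le1-\delta$ and $\|\tilde G(a)\|_2\le2C_1n$. Draw independent signs $\xi_p$ with means $a_p+\delta\phi_p$. Put $f=\xi-a-\delta\phi$, $\nu=2\delta/(1+\delta)$, and*
$$\xi'=(1-\nu)\xi-\nu\phi=(1-\nu)(a+f)-\delta\phi.$$
*Then $\xi'\in[-1,1]^P$, $\|\xi'-\xi\|_\infty\le4\delta$ and $\mathbb Ef_p^2\le4\gamma$. With probability at least $3/4$,*
$$\|\tilde G(\xi')-\tilde G(\xi)\|_2\le C_2\delta n.$$

**Proof** See Appendix A.2.

## 3 Limits of convergence to the global optimum

### 3.1 Squared Euclidean distance

#### 3.1.1 The plane

The choice $\Gamma=\sigma$ charges every distance as much as the most popular one. In the plane this is wasteful.

**Lemma 3.1** *There is an absolute constant $C$ such that every nonzero, finitely supported $h:\mathbb R^2\to\mathbb R$ satisfies*
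$$\|G(h)\|_2^2\le C\|h\|_1^2\|h\|_2^2\log\big(2\|h\|_1^2/\|h\|_2^2\big).$$

**Proof** See Appendix A.3.

**Theorem 3.2** *There is an absolute constant $c>0$ such that, for every finite $\Omega\subset\mathbb R^2$ and every $N$-point solution $x^*$,*
$$\rho(x^*)\ge c\sqrt{\lambda/\log 2N}.$$
*Within this radius the convergence is linear.*

**Proof** The negative part of a feasible $h$ has mass $\|h\|_1/2$ and is supported on at most $N$ cells. So $\|h\|_1^2\le4N\|h\|_2^2$, and Lemma 3.1 allows $\Gamma=O(\log2N)$ in Lemma 2.1. ∎

For the matching example, we must detect the square of a very small bias from the histogram. Let $P$ be a translate of $[L]^2$, and put $n=L^2$ and $T=L^{1/100}$. Let $\Theta$ be the set of elements of $(\mathbb R/\mathbb Z)^2$ of order at most $T$. For $f\in\mathbb R^P$ define
$$\hat f(\theta)=\sum_{p\in P}f_pe^{-2\pi i\theta\cdot p},\qquad \|f\|_*^2=\sum_{\theta\in\Theta\setminus\{0\}}|\hat f(\theta)|^2.$$

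**Lemma 3.3** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all sufficiently large $L$ and all $f,g\in\mathbb R^P$,*
$$|\hat f(0)^2-\hat g(0)^2|\le C_\varepsilon\sqrt{\frac n{\log n}}\,\|G(f)-G(g)\|_2+\varepsilon\big(\|f\|_*^2+\|g\|_*^2\big).$$

**Proof** See Appendix A.4.

**Theorem 3.4** *For every sufficiently large $K$, there is a point set $x^*$ in $[K]^2$, with $\log N=\Theta(\log K)$, for which $J_E$ has a spurious local minimizer $x^\dagger$ satisfying*
$$\|x^\dagger-x^*\|_2=O\big(1/\sqrt{\log K}\big).$$
*Consequently $\rho_2(K)=\Theta(1/\sqrt{\log K})$.*

**Proof** See Appendix A.5.

A local minimizer is a fixed point of (2.3) for every step size. No step size rule can therefore improve the order of this radius.

#### 3.1.2 Three or more dimensions

In higher dimensions, the parity of the squared distance already provides a barrier.

**Theorem 3.5** *Fix $D\ge3$. There are $c,C>0$ such that, for every sufficiently large $K$, there exist a point set $x^*$ in $[K]^D$ with $M/3\le N\le M/2$ and a vector $x_0\in\mathcal S$ with $\|x_0-x^*\|_2\le CK^{1-D/2}$ that satisfy the following.*

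*(a) Every continuous path in $\mathcal S$ from $x_0$ to $x^*$ contains a point with loss at least $4J_E(x_0)>0$.*

*(b) No run of (2.3) from $x_0$, with non-increasing loss and possibly varying steps $\eta\le c/(MN)$, converges to $x^*$.*

*Consequently $\rho_D(K)=K^{1-D/2+o(1)}$, and $\rho_D(K)=\Theta(K^{1-D/2})$ for $D\ge5$.*

**Proof** See Appendix A.6.

The step bound in (b) includes the steps of [1, Theorem 3.2], which are below $1/(|\mathcal R|\sigma_{\max}^2\|x_t\|_2^2)$. Indeed, here $|\mathcal R|\sigma_{\max}\ge M$, $\|x_t\|_2^2\ge N/3$, and $\sigma_{\max}\to\infty$. The theorem does not exclude a longer step that jumps the barrier, or convergence to a different solution.

### 3.2 Hellinger distance and cross entropy

On the line, the squared loss has a constant radius for every point set. The other two losses do not.

**Theorem 3.6** *Let $D=1$, and let $J$ be $J_H$ or $J_C$.*

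*(a) For every $x^*$, the only stationary point of $J$ on $\mathcal S$ within Euclidean distance $1/(9\sqrt N)$ of $x^*$ is $x^*$ itself.*

*(b) For infinitely many $N$, there is an $N$-point set $x^*$ in a grid of $O(N^7)$ cells for which $J$ has a spurious local minimizer $x^\dagger$ satisfying*
$$\|x^\dagger-x^*\|_2\le\|x^\dagger-x^*\|_1=O\big(\log N/\sqrt N\big).$$

**Proof** See Appendix A.7.

Part (a) has the order given in [1, Theorems 3.3 and 3.4], and is included to make the comparison self-contained. Part (b) shows that the exponent in those theorems cannot be improved.

## 4 Conclusion

For noiseless data, the uniform planar guarantee of [1] can be raised to order $1/\sqrt{\log K}$ and no further. Its guarantee for $D\ge3$ has the optimal exponent for small steps. On the line, its guarantees for the Hellinger and cross entropy losses are optimal up to a logarithm.

The examples are asymptotic, and we do not claim that they are uniquely determined by their distances. The factor $K^{o(1)}$ for $D=3,4$ and the logarithm in Theorem 3.6 remain open. We also do not know whether the barrier in Theorem 3.5 can be replaced by a local minimizer at the same distance.

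## A Proofs

### A.1 Lemma 2.1

For $x\in\mathcal S$, the vectors $A_yx$ are nonnegative and sum to $N\mathbf 1_\Omega$. Hence $\sum_y\|A_yx\|_2^2\le MN^2$. Since $\nabla J_E=\sum_yr_yA_yx$,
$$\|\nabla J_E(x)\|_2\le N\sqrt M\,\|r\|_2.\tag{A.1}$$
The Hessian is $\sum_y(2A_yxx^TA_y+r_yA_y)$. Its norm is at most $2MN^2+M\|r\|_\infty\le1/\eta_0$, which gives monotonicity.

Put $\ell=B(x^*,h)$ and $q=G(h)$, so that $r=2\ell+q$. Inside the stated radius,
$$\|q\|_2\le\tfrac12\sqrt\lambda\,\|h\|_1\le\tfrac12\|\ell\|_2.$$
Therefore $\|r\|_2\ge\frac32\|\ell\|_2\ge\max\{3\|q\|_2,\frac34\|h\|_2\}$, and
$$\langle\nabla J_E,h\rangle=\langle r,\ell+q\rangle=\tfrac12\langle r,r+q\rangle\ge\tfrac13\|r\|_2^2.$$
Projection onto $\mathcal S$ does not increase the distance to $x^*$. By (A.1), the next squared distance is at most
$$\|h\|_2^2-\tfrac23\eta\|r\|_2^2+\eta^2MN^2\|r\|_2^2\le\|h\|_2^2-\tfrac\eta3\|r\|_2^2\le(1-\eta/6)\|h\|_2^2.\qquad∎$$

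### A.2 Lemma 2.2

Consider a sum $g=\sum_i\epsilon_ig_i$ of at most $n$ terms. Assume that $\|g_i\|_1\le2$, and that the $\epsilon_i$ are independent and centered with $|\epsilon_i|\le2$. By (2.1), $\|\tilde B(g_i,g_j)\|_2\le4$. The diagonal terms of $\tilde G(g)$ thus have total norm $O(n)$. The products $\epsilon_i\epsilon_j$ with $i<j$ are orthogonal random variables, so the other terms have expected squared norm $O(n^2)$. Hence
$$\mathbb E\|\tilde G(g)\|_2=O(n).\tag{A.2}$$
Taking $g_i=\mathbf 1_{p_i}-\mathbf 1_{\tau p_i}$, one for each orbit, and applying Markov's inequality proves (a).

In (b), $\xi'$ is a convex combination of $\xi$ and $-\phi$, with $\nu\le2\delta$. Also
$$\mathbb Ef_p^2=1-(a_p+\delta\phi_p)^2\le2(\gamma+\delta)\le4\gamma.$$
Parity under $\tau$ gives $\tilde B(a,\phi)=0$, and so
$$\tilde G(\xi')-\tilde G(\xi)=-\nu(2-\nu)\big[\tilde G(a)+2\tilde B(f,a)+\tilde G(f)\big]-2\delta(2-\nu)\tilde B(f,\phi).$$
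For every $g\in\mathbb C^P$ with $\|g\|_\infty\le1$, (2.1) gives
$$\|\tilde B(\mathbf 1_p,g)\|_2^2\le\sigma n.\tag{A.3}$$
By independence, $\mathbb E\|\tilde B(f,g)\|_2^2\le4\gamma\sigma n^2\le4n^2$. Use this for $g=a$ and $g=\phi$, and use (A.2) for $f$. The expected norm of $\tilde G(\xi')-\tilde G(\xi)$ is then $O(\delta n)$, and Markov's inequality finishes the proof. ∎

### A.3 Lemma 3.1

We use the following facts from [9, Section 2]; see also [11, Sections 4–5]. Rotations of the plane are parametrized by $\mathbb R^3$ in such a way that the rotations taking $p$ to $q$ form a line $\ell_{pq}$. Distinct ordered pairs give distinct lines. Two distinct lines with the same first index, or the same second index, are skew. A regulus is a doubly ruled quadric.

1. If $p,q$ range over a set of $n$ points, each regulus contains $O(n)$ of the lines $\ell_{pq}$.
2. Consider at most $R^2$ lines, with at most $R$ in any plane. For $3\le k\le R$, there are $O(R^3/k^2)$ points on at least $k$ lines.
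3. If, in addition, each regulus contains at most $R$ of those lines, there are $O(R^3)$ points on at least two lines.

**Step 1: two sets.** We show that for $|P|=m\le|Q|=n$,
$$\|B(\mathbf 1_P,\mathbf 1_Q)\|_2^2=O\big((mn)^{3/2}\log2m+mn^2\big).\tag{A.4}$$
The reduction to lines is that of [11]. The left side counts the quadruples with $p,p'\in P$, $q,q'\in Q$ and $|p-q|=|p'-q'|$. At most $m^2$ of them have distance zero. Each of the others determines an orientation-preserving isometry with $p\mapsto q'$ and $q\mapsto p'$. Translations account for at most $m^2n$ quadruples. The rest correspond injectively to ordered pairs of distinct intersecting lines in
$$\mathcal L=\{\ell_{pq},\ell_{qp}:p\in P,\ q\in Q\}.$$

By skewness, at most $2m$ lines of $\mathcal L$ pass through a point or lie in a plane. Take $R=\lceil2\sqrt{mn}\rceil$. By fact 2, the points on three or more lines account for $O(\sum_{k=3}^{2m}R^3/k)=O(R^3\log2m)$ pairs.

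It remains to count the points on exactly two lines. While some regulus contains more than $R$ remaining lines, delete all of those lines. This takes at most $R$ rounds. There are three kinds of points.

- Both lines are deleted in the same round. By fact 1 there are $O(n|\mathcal L|)=O(mn^2)$ such points.
- One line is deleted in a round that the other survives. The survivor meets that regulus at most twice, so there are at most $2R|\mathcal L|$ such points.
- Neither line is deleted. By fact 3 there are $O(R^3)$ such points.

This proves (A.4).

**Step 2: weights.** We may assume that $h\ge0$, $\|h\|_1=1$ and $\|h\|_2^2=1/s$, where $s\ge1$. For $j\ge0$, let $n_j$ count the points with $2^{-j-1}<h_p\le2^{-j}$. Then
$$\sum_j2^{-j}n_j\le2,\qquad\sum_j4^{-j}n_j\le4/s.$$
In particular $\log(2\min\{n_j,n_k\})\le\sqrt{(j+2)(k+2)}$ for nonempty levels. The triangle inequality and (A.4) give
$$\|G(h)\|_2\le C\Big(\sum_j2^{-j}n_j^{3/4}(j+2)^{1/4}\Big)^2+C\Big(\sum_j2^{-j}n_j\Big)\Big(\sum_j2^{-j}n_j^{1/2}\Big).$$
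We have $2^{-j}n_j^{3/4}=O(\min\{2^{-j/4},2^{j/2}s^{-3/4}\})$. This bound decays geometrically on both sides of $2^j=s$, so the first sum is $O((\log(2s)/s)^{1/4})$.

In the last sum, the terms with $2^j\le s$ total $O(\sqrt{\log(2s)/s})$ by Cauchy–Schwarz. Each other term is $O(2^{-j/2})$, and these total $O(s^{-1/2})$. Hence $\|G(h)\|_2=O(\sqrt{\log(2s)/s})$. ∎

### A.4 Lemma 3.3

Let $\mathcal D$ consist of the squarefree integers $d\le T$ whose prime factors all exceed $2/\varepsilon$ and are congruent to $1$ modulo $4$. Define the truncated divisor sum
$$w(k)=\#\{d\in\mathcal D:d\mid k\}.$$
For $d\in\mathcal D$, the indicator of $d\mid u_1^2+u_2^2$ is a $d$-periodic function on $\mathbb Z^2$ with mean
$$\varrho(d)=\prod_{p\mid d}\frac{2p-1}{p^2}.$$
It is nonnegative, so its Fourier coefficients have modulus at most $\varrho(d)$. Thus
$$w(|u|^2)=\sum_{\theta\in\Theta}c_\theta e^{2\pi i\theta\cdot u},\qquad c_0=\mu:=\sum_{d\in\mathcal D}\varrho(d).$$
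If $\theta$ has order $m>1$, only multiples of $m$ contribute to $c_\theta$. So either $c_\theta=0$, or $m\in\mathcal D$ and $|c_\theta|\le\varrho(m)\mu\le\varepsilon\mu$. Since $\sum_yw(y^2)G_y(f)=\sum_\theta c_\theta|\hat f(\theta)|^2$, we get
$$\Big|\sum_yw(y^2)G_y(f)-\mu\hat f(0)^2\Big|\le\varepsilon\mu\|f\|_*^2.\tag{A.5}$$

Let $r_2(k)$ count the representations of $k$ as a sum of two squares. If $k\ge1$ and $r_2(k)>0$, the product formula for $r_2$ gives $w(k)\le r_2(k)$. The classical estimate $\sum_{k\le X}r_2(k)^2=O(X\log X)$ [15] and $w(0)\le T$ now give
$$\sum_{y\text{ a distance in }P}w(y^2)^2=O(n\log n).\tag{A.6}$$

To bound $\mu$ from below, give weight $\varrho(d)$ to every squarefree product $d$ of admissible primes $p\le T^{1/10}$. By Mertens' theorem in progressions [16], the total weight $\prod_p(1+\varrho(p))$ is at least $c_\varepsilon\log T$. The weighted mean of $\log d$ is at most
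$$2\sum_{p\le T^{1/10}}\frac{\log p}p\le\tfrac12\log T$$
for large $T$. By Markov's inequality, at least half the weight lies on $d\le T$. Hence $\mu\ge c'_\varepsilon\log n$.

Subtract (A.5) for $f$ and $g$, apply Cauchy–Schwarz with (A.6), and divide by $\mu$. ∎

### A.5 Theorem 3.4

Fix the absolute constants
$$C_0=C_2+8,\qquad\varepsilon=1/(1200C_0^2),\qquad\alpha=48C_0C_\varepsilon.$$
Let $L$ be the largest even integer with $L^{200}\le K$. Put
$$n=L^2,\qquad\Delta=n^6,\qquad H=n^{40},\qquad b=\alpha\sqrt{n/\log n},\qquad\delta=b/n.$$
Note that $\sigma=n^{o(1)}$.

**Step 1: the cells.** The mirror is the horizontal axis. Take
$$P=(0,2\Delta)+[L]^2,\qquad Z=\{(3\Delta j^2,0):1\le j\le H\},\qquad U=P\cup V.$$
Here $V$ consists of $n$ points of $(0,2\Delta)+[n^5]^2$ with the following property.

> (V) The unordered pairs $\{p,q\}$ with $p\in V$, $q\in U\cup\bar P$ and $p\neq q$ have pairwise different lengths. None of these lengths occurs within $P$, and $V\cap P=\emptyset$.

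Independent uniform points have this property with high probability. There are $O(n^4)$ forbidden coincidences. Each is a nontrivial equation of degree at most two in their coordinates, and has probability at most $2/n^5$ by the Schwartz–Zippel lemma.

The diameter of $U$ is less than $\Delta$. We translate the grid so that it contains $U\cup\bar U\cup Z$. We have $N=n^{40}+2n$.

**Step 2: signs with a small bias and no other low frequencies.** Let $\psi_\theta(p)=e^{2\pi i\theta\cdot p}$ on $P$. We have $|\Theta|\le T^3$. Distinct elements of $\Theta$ differ by at least $T^{-2}$ in some coordinate, so summing a geometric series gives
$$|\langle\psi_\theta,\psi_{\theta'}\rangle|\le LT^2\qquad(\theta\ne\theta').\tag{A.7}$$
The Gram matrix of the $\psi_\theta$ therefore has norm at most $n+LT^5\le2n$. This gives the large sieve inequality
$$\|g\|_*^2\le2n\|g\|_2^2\qquad(g\in\mathbb R^P).\tag{A.8}$$

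Let $\tau$ be the left-right reflection of $P$, and draw $\omega$ as in Lemma 2.2(a). Then $\mathbb E|\hat\omega(\theta)|^2\le2n$, and (A.3) gives $\mathbb E\|\tilde B(\omega,\psi_\theta)\|_2^2\le2\sigma n^2$. Since $\sigma=o(T)$, Markov's inequality and a union bound let us fix $\omega$ with
$$\|\tilde G(\omega)\|_2\le C_1n,\qquad|\hat\omega(\theta)|\le T^2L,\qquad\|\tilde B(\omega,\psi_\theta)\|_2\le T^2n\quad(\theta\in\Theta).$$

Set $\zeta=n^{-1}\sum_{\theta\in\Theta}\hat\omega(\theta)\psi_\theta$. Since $\Theta$ is invariant under changing the sign of either coordinate, $\zeta$ is real and $\tau$-odd. The bounds above, (2.1) and (A.7) give
$$\|\zeta\|_\infty\le T^5/L,\qquad\|\tilde B(\omega,\zeta)\|_2\le T^7L,\qquad\|\tilde G(\zeta)\|_2\le\sqrt\sigma\,T^{10}L,$$
and $|\hat\omega(\theta)-\hat\zeta(\theta)|\le T^7$ for $\theta\in\Theta$. For large $L$, Lemma 2.2(b) thus applies with
$$\gamma=L^{-1/2},\qquad a=(1-\gamma/2)(\omega-\zeta),\qquad\phi=\mathbf 1_P.$$
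Each of the following three quantities is $o(b^2)$:
$$\sum_{\theta\in\Theta}|\hat a(\theta)|^2\le T^{17},\qquad\mathbb E\sum_{\theta\in\Theta}|\hat f(\theta)|^2\le4\gamma nT^3,\qquad\|\delta\mathbf 1_P\|_*^2\le T^7.$$
We can therefore fix an outcome $\xi_P,\xi'_P$ with $\|\tilde G(\xi'_P)-\tilde G(\xi_P)\|_2\le C_2b$ and
$$\hat\xi_P(0)=(1+o(1))b,\qquad\hat\xi'_P(0)=-(1+o(1))b,\qquad\|\xi_P\|_*=o(b).\tag{A.9}$$

Extend both vectors by $1$ on $V$, obtaining $\xi$ and $\xi'$. Set $x^*=x[\xi]$ and $x_0=x[\xi']$. By (V), the $n^2$ vectors $\tilde B(\mathbf 1_p,\mathbf 1_q)$ with $p\in V$ and $q\in P$ have disjoint supports. Each has norm at most $1$. Hence $\|2\tilde B(\mathbf 1_V,\xi'-\xi)\|_2\le8b$, and (2.4) yields
$$\|r(x_0)\|_2\le C_0b.\tag{A.10}$$

In Steps 3–5, $x$ is any feasible vector with
$$\|h\|_\infty\le\tfrac12,\qquad\|r\|_2\le C_0b.\tag{A.11}$$
By (2.2), $\|h\|_1\le2\|r\|_2\le2n$. Define $v_u=x_u-x_{\bar u}$ for $u\in U$, and put $e=x-x[v]$.

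**Step 3: the frame makes $e$ negligible.** For $q,q'\in\Omega$, let $c(q,q')$ count the pairs $(z,z')\in Z^2$ with $|q-z|=|q'-z'|$. If $q'\in\{q,\bar q\}$, then $c(q,q')=c(q,q)\ge H$. We claim that $c(q,q')\le n^{o(1)}$ otherwise. The equation being counted is
$$(q_1-z_1)^2-(q'_1-z'_1)^2=(q_2')^2-q_2^2.$$
If the right side is nonzero, the claim follows from the divisor bound. If it is zero, then $q_1\ne q_1'$, and either $z_1-z_1'=q_1-q_1'$ or $z_1+z_1'=q_1+q_1'$. These conditions prescribe a nonzero difference of two squares or a sum of two squares. Each has at most $n^{o(1)}$ solutions, proving the claim.

Expand
$$r=2B(\mathbf 1_Z,h)+B\big(2(x^*-\mathbf 1_Z)+h,\ h\big).$$
The last term has $\ell_1$ norm at most $6n\|h\|_1$. Sum this identity over the distances $|q-z|$ with $z\in Z$, noting that each distance occurs at most twice. With $m_q=\sum_{q'\in\{q,\bar q\}}h_{q'}$, we obtain
$$2H|m_q|\le\sqrt{2H}\,\|r\|_2+(12n+n^{o(1)})\|h\|_1.$$
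Thus $|m_q|\le n^{-20}\|r\|_2$ for large $n$.

On the axis, $e_q=m_q$. On $U\cup\bar U$, $e_q=m_q/2$. Elsewhere, $0\le e_q=h_q\le m_q$. Consequently
$$\|e\|_\infty\le n^{-20}\|r\|_2,\qquad\|e\|_1\le\|h\|_1,\qquad\|e\|_2\le n^{-8}.$$

Now restrict the identity
$$r=\tilde G(v)-\tilde G(\xi)+2B(e,\mathbf 1_Z)+B\big(e,\ 2(x[v]-\mathbf 1_Z)+e\big)$$
to distances below $\Delta$. Each cell is within $\Delta$ of at most one frame point, so the third term has $\ell_1$ norm at most $2\|e\|_1\le4\|r\|_2$. The fourth has $\ell_1$ norm at most $6n\cdot4\Delta^2\|e\|_\infty\le\|r\|_2$. This range contains every distance within $U$ and no distance between $U$ and $\bar U$, so $\tilde G=\frac12G$ on it. We conclude that
$$\|G(v)-G(\xi)\|_2\le12\|r\|_2\le12C_0b.\tag{A.12}$$

**Step 4: the set $V$ keeps $x$ near $x^*$.** Put $s_u=1-\xi_uv_u$, which lies in $[0,1]$ by (A.11). Let $p\in V$ and $u\in U\setminus\{p\}$. By (V), the entry of $G(v)-G(\xi)$ at distance $|p-u|$ has modulus
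$$2\big(1-(1-s_p)(1-s_u)\big)\ge2s_u.$$
Each distance arises from at most two choices of $(p,u)$. Hence $\|G(v)-G(\xi)\|_2^2\ge2(n-1)\|s\|_2^2\ge n\|s\|_2^2$. By (A.12),
$$\|v-\xi\|_2\le\frac{12C_0b}{\sqrt n},\qquad\|h\|_2\le\frac{12C_0\alpha}{\sqrt{\log n}}+n^{-8}.\tag{A.13}$$

**Step 5: the bias cannot vanish.** Let $v_P$ be the restriction of $v$ to $P$. By (V), the vectors $G(v_P)-G(\xi_P)$ and $G(v)-G(\xi)$ agree at every nonzero distance occurring in $P$. At distance zero, the former has no larger modulus, because every $v_u^2-1$ is nonpositive. So (A.12) also bounds $\|G(v_P)-G(\xi_P)\|_2$.

By (A.8), (A.9) and (A.13), $\|v_P\|_*^2+\|\xi_P\|_*^2\le300C_0^2b^2$. Lemma 3.3 gives
$$|\hat v_P(0)^2-\hat\xi_P(0)^2|\le C_\varepsilon\frac b\alpha\cdot12C_0b+300\varepsilon C_0^2b^2=\frac{b^2}2.$$
By (A.9), $\hat v_P(0)\ne0$.

**Step 6: a local minimizer.** The quantity $\hat v_P(0)$ is linear in $x$. The compact set
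$$\mathcal C=\{x\in\mathcal S:\|h\|_\infty\le\tfrac12,\ \hat v_P(0)\le0\}$$
contains $x_0$ and excludes $x^*$. Let $x^\dagger$ minimize $J_E$ on $\mathcal C$. By (A.10), it satisfies (A.11). By Steps 4 and 5, both inequalities defining $\mathcal C$ are strict at $x^\dagger$, so it is a local minimizer on $\mathcal S$. It is spurious by (2.2), and (A.13) bounds its distance from $x^*$.

This gives the upper bound on $\rho_2(K)$. Theorem 3.2 and $N\le K^2$ give the lower bound. ∎

### A.6 Theorem 3.5

Let $\chi_p=(-1)^{p_1+\dots+p_D}$. Since $(-1)^{|p-q|^2}=\chi_p\chi_q$, we have
$$\sum_y(-1)^{y^2}G_y(x)=(\chi^Tx)^2.$$
There are at most $DK^2$ distances. By Cauchy–Schwarz,
$$\|r(x)\|_2\ge\frac{|(\chi^Tx)^2-(\chi^Tx^*)^2|}{\sqrt D\,K}.\tag{A.14}$$

Let $L$ be the largest even integer at most $K$. Use the mirror $p_D\mapsto L+1-p_D$, and take
$$U=P=[L]^{D-1}\times[L/2],\qquad Z=\emptyset,\qquad N=n=L^D/2.$$
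Let $\tau$ replace $(p_1,p_2)$ by $(L+1-p_1,L+1-p_2)$. Then $\chi$ is $\tau$-even and odd under the mirror. With $\phi=\chi|_P$, we have $\chi^Tx[v]=\phi^Tv$.

Set $b=7\sqrt D\,C_2K$ and $\delta=\gamma=b/n$. Then $\gamma\sigma\le K^{-1+o(1)}$. Fix $\omega$ as in Lemma 2.2(a), and apply part (b) with $a=(1-\delta)\omega$. Parity gives $\phi^Ta=0$, and $\mathbb E(\phi^Tf)^2\le4b$. For large $K$, some outcome therefore has $|\phi^Tf|\le b/4$ and satisfies the conclusion of the lemma. For $x^*=x[\xi]$ and $x_0=x[\xi']$, we get
$$\chi^Tx^*\ge\tfrac34b,\qquad\chi^Tx_0\le-\tfrac34b,\qquad\|r(x_0)\|_2\le C_2b,$$
and $\|x_0-x^*\|_2\le4b/\sqrt n=O(K^{1-D/2})$. By (2.2), $J_E(x_0)>0$.

The slab $|\chi^Tx|\le b/2$ separates $x_0$ from $x^*$. Throughout this slab, (A.14) gives
$$\|r(x)\|_2\ge\frac{5b^2}{16\sqrt D\,K}\ge2C_2b.$$
This proves (a).

A run with non-increasing loss never enters the slab. By (A.1), one step changes $\chi^Tx$ by at most $\eta MNC_2b$. For $\eta\le1/(C_2MN)$ this is at most $b$, so the run cannot jump the slab either. This proves (b).

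For large $K$, all steps $\eta\le\eta_0$ satisfy (b). Lemma 2.1 with $\Gamma=\sigma$ supplies the lower bounds on $\rho_D(K)$. ∎

### A.7 Theorem 3.6

**Part (a).** Let $0<\|h\|_2\le1/(9\sqrt N)$, and put $\ell=B(x^*,h)$ and $q=G(h)$. Then
$$\tfrac12\langle\nabla J,h\rangle=\sum_{F_y>0}\kappa_y(2\ell_y+q_y)(\ell_y+q_y)+\sum_{F_y=0}h^TA_yx,$$
where $\kappa_y=1/G_y$ for $J_C$, and $\kappa_y=1/(G_y+\sqrt{F_yG_y})$ for $J_H$.

If $F_y=0$, no two occupied cells are at distance $y$. A pair consisting of an occupied cell $i$ and an empty cell $j$ contributes $(2x_i-1)x_j\ge0$ to $h^TA_yx$. Pairs of empty cells also contribute nonnegatively. So the last sum is nonnegative.

If $F_y>0$, then $G_y\ge F_y/4$, so $\kappa_y\le4$. Also $\kappa_0\ge1/(2N)$. Using $(2\ell_y+q_y)(\ell_y+q_y)\ge\ell_y^2-\frac54q_y^2$ and $\sigma\le2$, we get
$$\tfrac12\langle\nabla J,h\rangle\ge\|h\|_1^2\Big(\frac1{8N}-10\|h\|_2^2\Big)>0.$$
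Thus $-h$ is a feasible descent direction.

**Part (b).** The inequality $\log t\le t-1$ gives
$$J_H\le J_C\le\sum_{y:\,r_y\ne0}r_y^2/G_y.\tag{A.15}$$
Let $k$ be large and put $\beta=2^{-k}$. We first work in a free abelian group, with mirror $p\mapsto-p$ and with distances understood as differences up to sign.

**Step 1: encoding a quadratic equation.** Take generators $a_0,\dots,a_k,b_0,\dots,b_k$, called *variables*. Attach an unknown $s_u$ to each, and consider the system
$$\begin{aligned}s_{a_j}-s_{b_j}&=0&&(0\le j\le k),\\ s_{a_j}+s_{b_j}-s_{a_{j-1}}&=0&&(1\le j\le k),\\ s_{a_0}s_{b_0}-s_{a_k}&=0.\end{aligned}\tag{A.16}$$
Besides zero, it has the solution $s_{a_j}=s_{b_j}=2^{-j}\beta$.

Write the linear equations as $\sum_uc_{iu}s_u=0$ for $1\le i\le2k+1$. Take a new generator $y_i$ for each of them, and put $y_0=a_0-b_0$. The set $U$ consists of the variables, with signs $\xi_u=1$, and the following *helpers*:

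- $u+y_i$, with sign $-c_{iu}$, whenever $i\ge1$ and $c_{iu}\ne0$;
- $a_0+y_0$ and $b_0-y_0$, with sign $-1$, and $a_k+y_0$, with sign $1$;
- a new generator $o$, with sign $1$.

Thus $|U|=O(k)$. Call the distances $y_0,\dots,y_{2k+1}$, together with $u-o$ for helpers $u\ne o$, *light*.

Consider the homomorphism that sends the variables and $o$ to $1$ and all other generators to $0$. It equals $1$ on $U$ and $0$ on light distances. So $U$ and $-U$ are disjoint, and no light distance joins them. For $v_u=\xi_u(1-s_u)$ and light $y$, (2.4) becomes
$$r_y(x[v])=\sum_{\{u,u'\}\subset U:\ u-u'=\pm y}\xi_u\xi_{u'}\big((1-s_u)(1-s_{u'})-1\big).\tag{A.17}$$
The pairs in this sum are as follows.

- At $u-o$, the only pair is $\{u,o\}$.
- At $y_i$ with $i\ge1$, they are $\{u,u+y_i\}$ for $c_{iu}\ne0$.
- At $y_0$, they are the three consecutive pairs in $b_0-y_0,\ b_0,\ a_0,\ a_0+y_0$, the pair $\{a_k,a_k+y_0\}$, and one pair of helpers $\{a_0+y_i,b_0+y_i\}$.

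When $s$ vanishes on the helpers, the residuals at the $y_i$ are exactly the left sides of (A.16).

Let $v^0$ correspond to the nonzero solution, with $s=0$ on the helpers. Put $r^0=\tilde G(v^0)-\tilde G(\xi)$. This vector vanishes at all light distances. Since $\|v^0-\xi\|_1\le4\beta$, we have $|r^0_0|\le4\beta$ and $\|r^0\|_1=O(k\beta)$.

**Step 2: making the other distances cheap.** Let $\alpha\ge4$ be an integer constant, to be fixed later. The frame $Z$ has two parts.

- It contains $\pm g$ for $\alpha4^k$ new generators $g$, called *singles*.
- For each distance $y\ne0$, it contains $\lceil\alpha k8^k|r_y^0|\rceil$ quadruples $\{\pm g,\pm(g+y)\}$, each with its own new generator $g$.

Only $O(k^2)$ entries of $r^0$ are nonzero, so $4^k\le N=O(\alpha k^24^k)$.

Set $Y=Z\cup U\cup(-U)$. A distance in $Y$ with an endpoint in $Z$ either involves a frame generator or is the distance $y$ of a quadruple. In neither case is it light.

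Map the generators to independent uniform integers in $[N^7]$. Two distinct sums of three elements of $Y$ collide with probability at most $N^{-7}$. There are at most $(2N)^6$ such comparisons, so some map has no collisions. It is then also injective on $Y$ and on $Y-Y$. We identify $Y$ with its image, which lies in an interval $\Omega$ of $O(N^7)$ integers.

Put $x^*=x[\xi]$ and $x_0=x[v^0]$. The frame bounds the denominators in (A.15) from below, giving
$$J(x_0)\le\frac{16\beta^2}{\alpha4^k}+\frac{\|r^0\|_1}{\alpha k8^k}\le\epsilon^2,\qquad\epsilon=\frac{C\beta^2}{\sqrt\alpha},\tag{A.18}$$
where $C$ is absolute.

In Steps 3 and 4, let $x\in\mathcal S$ satisfy $\|h\|_\infty\le1/2$ and $J(x)\le\epsilon^2$. Implied constants there do not depend on $\alpha$ or $k$. Since $J_H\le J$, every distance with $F_y=O(1)$ has $r_y=O(\epsilon)$.

**Step 3: little mass lies outside $Y$.** We claim that for every integer $q\notin Y$, some single $g$ satisfies $q-g\notin Y-Y$.

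Suppose not. Write $q=g_1+p-p'$ with $g_1$ a single and $p,p'\in Y$. Choose a single $g$ that does not occur in this expression, and write $q=g+p''-p'''$ with $p'',p'''\in Y$. The two expressions agree in the free group. Only the elements $\pm g$ of $Y$ involve $g$, so either $p'''=g$ or $p''=-g$. Both cases give $q\in Y$, a contradiction.

Thus each $q\notin Y$ contributes $2x_qx_g\ge x_q$ to $\sum_{F_y=0}G_y$, and this sum is at most $J(x)$. The mass outside $Y$ is at most $\epsilon^2$. It changes each histogram entry by at most $4\epsilon^2$.

**Step 4: the system holds approximately.** Fix a single $g$. Within $Y$, the distance $2g$ belongs only to $\{g,-g\}$, and $F_{2g}=2$. Hence $x_g$ and $x_{-g}$ are $1-O(\epsilon)$. For $u\in U$, the distance $g-u$ belongs only to $\{g,u\}$ and $\{-g,-u\}$, and $F_{g-u}=2$. Hence
$$x_u+x_{-u}=1+O(\epsilon).$$

Put $v_u=x_u-x_{-u}$ and $s_u=1-\xi_uv_u\in[0,1]$. Then $x=x[v]+O(\epsilon)$ entrywise on $U\cup(-U)$. Each light distance belongs to at most ten pairs in $Y$. So every expression (A.17) is $O(\epsilon)$.

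The distances $u-o$ now give $s_u=O(\epsilon)$ for all helpers. The other light distances give (A.16) with errors $O(\epsilon)$. Write $t=s_{a_0}$. Errors are halved at each step of the recursion, so uniformly in $j$,
$$s_{a_j},\ s_{b_j}=2^{-j}t+O(\epsilon),\qquad t^2-\beta t=O(\epsilon).$$
Fix $\alpha$ so large that $|t^2-\beta t|\le\beta^2/8$. Then $t\ne\beta/2$ and $t\le2\beta$.

The norm $\|h\|_1$ is twice the mass that $x$ places on empty cells. The empty cell of the pair $\{u,-u\}$ carries mass at most $s_u$. Therefore
$$\|h\|_1\le2\Big(\epsilon^2+\sum_{u\in U}s_u\Big)=O(\beta+k\epsilon)=O(\beta).$$

**Step 5: a local minimizer.** The quantity $t$ is affine in $x$. The compact set
$$\{x\in\mathcal S:\|h\|_\infty\le\tfrac12,\ t\ge\beta/2\}$$
contains $x_0$ and excludes $x^*$. The loss is continuous on it, because $G_y\ge F_y/4$ there. Let $x^\dagger$ minimize $J$ on this set. By (A.18) and Step 4, both defining inequalities are strict at $x^\dagger$ for large $k$. So $x^\dagger$ is a local minimizer on $\mathcal S$, and it is spurious by (2.2). Finally, $4^k\le N=O(k^24^k)$ gives
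$$\|x^\dagger-x^*\|_1=O(2^{-k})=O\big(\log N/\sqrt N\big).\qquad∎$$
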